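# Unconditional Hamiltonian Tomography from a Single Quench

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that one quantum quench determines a generic local Hamiltonian, whichever pure state the quench starts from. For almost every Hamiltonian $H$ in a broad class of qubit models, and for all nonzero times $t$ at once, the final state fixes $tH$, even if the interaction graph is unknown. At a prescribed time, far less data is needed. If the model has $n$ couplings, then $n+1$ few-body expectation values determine all of them, whereas $n$ expectation values never do. The results hold above explicit system sizes, and they assume neither thermalization nor the existence of a reconstructible example.

---

How little data can fix the Hamiltonian of a quantum simulator? In analogy with reconstruction from one eigenstate [1], Li, Zou, and Hsieh [2] proposed that one generic initial state and its evolved image are enough. Their theorem is conditional: if some Hamiltonian $H_0$ of the model is the only solution of a certain polynomial system, then the same is true of almost every Hamiltonian of the model. They examined this hypothesis for a few small families and left the general case open.

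The later guarantees for learning from dynamics that we know of use many initial states, many times, or both [3–8]. Two are particularly close to our setting. Cedillo Vayson de Pradenne, Cotler, and Huang [7] recover the direction of a random Hamiltonian at one random, possibly long, time, using polynomially many random product inputs. Gong *et al.* [8] recover generic two-local Hamiltonians from short-time expansions with several uniform product inputs. With one input, they treat a translation-invariant family of five couplings.

In this Letter, we prove single-quench uniqueness unconditionally and strengthen it in three ways. The initial state may be any pure state, including a product state. One set of Hamiltonians of full measure works for all nonzero times. Finally, at a prescribed time, the final state can be replaced by $n+1$ few-body expectation values, which is the exact minimum. These are statements about exact data. Unlike Refs. [7,8], we give no efficient algorithm. Complete proofs are in the Supplemental Material.

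*Moment equations.*—Consider $L$ qubits, with $D=2^L$. Let $\mathcal P_r$ be the real span of the non-identity Pauli strings that act on at most $r$ qubits. An *ansatz* is an $n$-dimensional subspace $V\subset\mathcal P_k$, whose elements are

$$H=\sum_{\alpha=1}^n c_\alpha\mathcal O_\alpha. \tag{1}$$

We call $V$ *connected* if it contains every $X_i$, every $Z_i$, and $Z_iZ_{i'}$ for each edge of some connected graph on all the qubits. Examples are the inhomogeneous mixed-field Ising model, general nearest-neighbor models in any dimension, and $\mathcal P_k$ itself for $k\ge2$. "Almost every" refers to Lebesgue measure.

The polynomial system of Ref. [2] asks for $K\in V$ with

$$\langle\psi|K^m|\psi\rangle=\langle\psi(t)|K^m|\psi(t)\rangle,\qquad m=1,\dots,n, \tag{2}$$

where $|\psi(t)\rangle=e^{-itH}|\psi\rangle$. For a connected ansatz, the required $H_0$ does not exist. Indeed, if $\mathcal O_1,\mathcal O_2$ are anticommuting Pauli strings, then $K=x_1\mathcal O_1+x_2\mathcal O_2$ squares to a scalar. All of Eq. (2) then reduces to one linear equation, which has a nonzero real solution. The pairs $(X_1,Z_1)$ and $(X_2,Z_2)$ thus give two independent solutions for any data. The same happens in the inhomogeneous transverse-field Ising chain, so the uniqueness reported for it in Ref. [2] can hold only after such solutions are discarded. A different argument is needed.

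*Tomography from an arbitrary initial state.*—Let $V$ be connected. We allow competing Hamiltonians from a possibly larger space $W$ of dimension $N$, with $V\subset W\subset\mathcal P_\ell$, and assume

$$2^{L-k-\ell}\ge3(n+N+2). \tag{3}$$

Theorem 1 states that for every pure state $\psi$, almost every $H\in V$ satisfies

$$e^{-iK}\psi\propto e^{-itH}\psi\ \Longrightarrow\ K=tH\qquad\text{for all }t\ne0,\ K\in W. \tag{4}$$

The final state therefore gives $H$ if $t$ is known, and $H$ up to a factor if it is not. The same holds for a mixed initial state with a nondegenerate eigenvalue, since we may follow that eigenvector. The exceptional set must depend on $\psi$, because an eigenvector of $e^{iK}e^{-itH}$ cannot separate $K$ from $tH$.

For the general nearest-neighbor chain, $n=12L-9$. Equation (3) then holds for $L\ge14$ if $W=V$, and for $L\ge16$ if $W=\mathcal P_2$. For fixed $k$ and large $L$, it even allows $W=\mathcal P_{\lfloor L/7\rfloor}$.

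The proof compares two tori, formed by the states that functions of $H$ and of $K$ can reach from $\psi$. If they share a submanifold of small codimension, then $[H,K]$ has small rank. A few-body operator of small rank is zero. A transcendence theorem of Ax [9] then shows that a generic trajectory never meets the remaining intersections.

*Tomography from few-body measurements.*—Now fix $t\neq0$ and a pure state $\psi$, let $V$ be connected, and assume

$$2^{L-6k+3}>336\,n,\qquad\binom{L-1}{k+1}>6n. \tag{5}$$

For fixed $k$, these conditions hold at all large $L$. Theorem 2 states that the $(4k-1)$-qubit reduced density matrices of $\psi(t)$ determine almost every $H$ among all elements of $V$. So do the expectation values of almost any $n+1$ observables in $\mathcal P_{4k-1}$. No $n$ observables can do this, even nonlocal ones. For the nearest-neighbor chain with $L\ge26$, the minimum is thus exactly $12L-8$ numbers, and seven-body observables attain it.

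Here the proof compares tangent spaces. If $K$ reproduces the data of $H$, then evolving the final state with $K$ must move the data in a direction that can also be produced by varying $H$. This linear condition turns out to force $K=H$.

*Models with symmetry.*—An ansatz with a symmetry is not connected, but it can be treated for generic initial states. Let $V\subset\mathcal P_k$ be any ansatz with

$$2^{L-2k+1}>n+1. \tag{6}$$

Theorem 3 states that for *every* $H\in V$, all $t$ outside a discrete set, and almost every $\psi$, any $K\in V$ that produces the same final state commutes with $H$. Thus the only obstruction to finding $H$ up to a factor is the one anticipated in Ref. [2], namely a second conserved quantity in $V$.

This obstruction is easy to check. Suppose the nonzero commutators $[\mathcal O_\alpha,\mathcal O_\beta]$ with $\alpha<\beta$ are linearly independent, and the graph of noncommuting pairs is connected (compare the Pauli-injective condition of Ref. [7]). Then $[H,\sum x_\alpha\mathcal O_\alpha]=0$ gives $c_\alpha x_\beta=c_\beta x_\alpha$ on each edge, so $x\propto c$ whenever no coupling vanishes. All four test families of Ref. [2] pass this check, and they satisfy Eq. (6) for $L\ge7$.

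*Summary.*—A single quench from any pure state determines a generic Hamiltonian of a connected ansatz, and the minimal data set has one more entry than there are couplings. We do not address noise, computational cost, or sizes below the stated thresholds.

---

# Supplemental Material

## I. Properties of local Hamiltonians

### A. Notation and standard facts

For $H$ with simple spectrum, write $H=\sum_jE_jP_j$ with $P_j=|j\rangle\langle j|$. For Hermitian $H$ we take $E_1<\dots<E_D$. We set $\mathcal LA=i[H,A]$. A commutator at most doubles the rank, and $i[\mathcal P_r,\mathcal P_{r'}]\subset\mathcal P_{r+r'-1}$. We also use the following facts.

**(F1)** A subspace of $\mathbb R^D$ of codimension $R$ contains a vector that differs from any given vector in at most $R$ coordinates. This follows from Gaussian elimination.

**(F2)** Semialgebraic maps preserve semialgebraic sets and do not raise dimension. A semialgebraic family of sets of dimension at most $d$, over a base of dimension $b$, has dimension at most $b+d$. A semialgebraic set has the same dimension as its real Zariski closure, and contains a smooth manifold of that dimension [10].

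**(F3)** A set defined locally by finitely many real-analytic equations and inequalities is a countable union of connected real-analytic submanifolds [11]. A real-analytic function on a connected open set is identically zero or nonzero almost everywhere.

**(F4)** (Ax [9].) Let $f_1,\dots,f_m$, with $m\ge1$, be complex-valued analytic functions on a connected real-analytic manifold. If no nontrivial rational combination of them is constant, then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

### B. Rank of few-body operators

The next lemma is a form of the quantum Schwartz–Zippel lemma of Montanaro and Osborne [12]. We include a proof of the constant we need.

**Lemma 1.** *A nonzero complex combination of Pauli strings, each acting on at most $r$ qubits, has rank at least $2^{L-r}$.*

*Proof.* Let $\Omega$ be maximal under inclusion among the supports that occur. On each qubit $i\in\Omega$, take the matrix element $\langle e_i'|\cdot|e_i\rangle$ between two orthonormal vectors. This kills every string whose support is not $\Omega$, and leaves a scalar times the identity on the other qubits. The scalar is a nonzero multilinear form in the vectors $\langle e_i'|(X,Y,Z)|e_i\rangle$. Such vectors span $\mathbb C^3$, so the scalar is nonzero for some choice. The operator then has an invertible block of size $2^{L-|\Omega|}$. ∎

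### C. Absence of resonances

Let $V^\circ$ be the set of operators with simple spectrum in the complexification $V_{\mathbb C}$. Continuing the eigenvalues around loops in $V^\circ$ gives a permutation group $\Gamma$. We determine it by the usual method of finding transpositions at degenerate points [13].

**Lemma 2.** *If $V$ is connected and $L\ge2$, then $\Gamma$ contains all permutations.*

*Proof.* We may assume that $V$ is spanned by the $X_i$, the $Z_i$, and the $Z_iZ_{i'}$ of a spanning tree. The diagonal Hamiltonians have levels

$$E_s=\sum_ih_is_i+\sum_{ii'}J_{ii'}s_is_{i'},\qquad s\in\{\pm1\}^L.$$

Those with simple spectrum form the complement of finitely many complex hyperplanes, which is connected. So $\Gamma$ acts unambiguously on the labels $s$.

We first claim that $(s\ s')\in\Gamma$ if some real diagonal $H_*$ has ground states exactly $s,s'$ and all other levels simple. In a small complex ball around $H_*$, loops can only exchange the two lowest levels. Suppose none does. Then their difference $f$ is single valued and bounded, so it extends holomorphically to the ball. It is real at real points, and equals $E_s-E_{s'}$ at diagonal points.

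Choose $i$ with $s_i\ne s_i'$. Then $f$ changes sign along a short segment $H_*+\eta Z_i$ centered at $\eta=0$. It still does so after we add $-\epsilon\sum_{i'}X_{i'}$ with small $\epsilon>0$. At a zero of $f$ on the shifted segment, the ground state is degenerate. This contradicts the Perron–Frobenius theorem and proves the claim.

Next, every transposition $(s\ {-s})$ lies in $\Gamma$. At $h=0$ and $J_{ii'}=-s_is_{i'}$, the ground states are $\pm s$. They stay degenerate on the hyperplane $\sum_ih_is_i=0$. A difference $E_u-E_{u'}$ with $u\neq u'$ vanishes on this whole hyperplane only if $u-u'\propto s$, that is, only if $\{u,u'\}=\{\pm s\}$. Hence a generic nearby point of the hyperplane serves as $H_*$.

For $L=2$, the choice $H_*=-2Z_1+Z_2-Z_1Z_2$ also exchanges $(+,+)$ with $(+,-)$, and these transpositions generate $S_4$.

For $L\ge3$, remove a leaf of the tree and apply a large constant field to it. By induction, $\Gamma$ contains $(a,\pm)\mapsto(\pi a,\pm)$ for every permutation $\pi$ of the configurations $a$ of the other qubits. Conjugating $(s\ {-s})$ by these gives the exchange of $(a,+)$ with $(b,-)$ for all $a\ne b$. These transpositions form a connected graph on all labels, so they generate $S_D$. ∎

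Given $\psi$ and $W\supset V$, we call $H\in V$ *typical* if the following hold.

**(T1)** $\sum_jq_jE_j\ne0$ for every nonzero integer vector $q$ with $\sum_jq_j=0$. In particular, the spectrum is simple.

**(T2)** All $\langle j|\psi\rangle$ are nonzero, and so are all $\langle j|X_i|j'\rangle$ and $\langle j|Z_i|j'\rangle$ with $j\ne j'$.

**(T3)** No nonzero $Q\in W$ commutes with $H$ and has $e^{-iQ}\propto I$.

These conditions are invariant under rescaling $H$.

**Lemma 3.** *Let $V$ be connected and $V\subset W\subset\mathcal P_{L-2}$. For every real vector $q$ whose entries are not all equal, $\sum_jq_jE_j\ne0$ for almost every $H\in V$. Moreover, for every $\psi$, almost every $H\in V$ is typical.*

*Proof.* By Lemma 2, the covering of $V^\circ$ by labelings of the eigenvalues is connected. The $E_j$ and $P_j$ are holomorphic on it. So a polynomial identity among them that holds on a set of real $H$ of positive measure holds on all of $V^\circ$, for every labeling.

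Suppose $\sum_jq_jE_j=0$ is such an identity. Exchanging two labels with $q_j\ne q_{j'}$ and subtracting gives $E_j=E_{j'}$, which is false. This proves the first statement and (T1).

If $\langle\psi|P_j|\psi\rangle=0$ is an identity for one $j$, it is one for all $j$, which is impossible. If $P_jAP_{j'}=0$ is an identity for one pair $j\neq j'$, then $A$ commutes with all of $V$ and is a scalar. This proves (T2).

An operator violating (T3) has the form $\sum_jq_jP_j$, where $q\neq0$ has sum zero and differences in $2\pi\mathbb Z$. There are countably many such $q$. If $\sum_jq_jP_j\in W_{\mathbb C}$ were an identity, exchanging labels would give $P_j-P_{j'}\in W_{\mathbb C}$. This operator has rank two, contradicting Lemma 1. ∎

## II. Tomography from an arbitrary initial state

**Theorem 1.** *Let $V\subset\mathcal P_k$ be connected, let $V\subset W\subset\mathcal P_\ell$, and assume Eq. (3). For every pure state $\psi$, almost every $H\in V$ has the following property. If $t\ne0$, $K\in W$, and $e^{-iK}\psi\propto e^{-itH}\psi$, then $K=tH$.*

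### A. Intersection of two tori

Call $H$ *cyclic* if its spectrum is simple and all $\langle j|\psi\rangle$ are nonzero. For cyclic $H$ and Hermitian $K$, define the semialgebraic set

$$\Theta_{H,K}=\Big\{z\in U(1)^D:\ \sum_jz_jP_j\psi=U\psi\text{ for some unitary polynomial }U\text{ in }K\Big\}.$$

**Lemma 4.** *If $\dim\Theta_{H,K}=D-R$, then $\operatorname{rank}[H,K]\le6R$.*

*Proof.* Take a smooth piece of dimension $D-R$ with local coordinates $u$. On it we have

$$\phi(u)=e^{i\alpha(u)}\psi=e^{i\beta(u)}\psi.$$

Here $\alpha$ is a real combination of the $P_j$, and $\beta$ is a real combination of those spectral projectors of $K$ that do not annihilate $\psi$. Both can be chosen smooth in $u$. Denoting derivatives by subscripts, we obtain

$$\alpha_\mu\phi=\beta_\mu\phi,\qquad(\alpha_{\mu\nu}+i\alpha_\mu\alpha_\nu)\phi=(\beta_{\mu\nu}+i\beta_\mu\beta_\nu)\phi.$$

Take the inner product of the second equation with $\alpha_\lambda\phi=\beta_\lambda\phi$. Products of commuting Hermitian operators are Hermitian, so the imaginary part reads $\langle\phi|\alpha_\lambda\alpha_\mu\alpha_\nu|\phi\rangle=\langle\phi|\beta_\lambda\beta_\mu\beta_\nu|\phi\rangle$. Equivalently,

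$$\langle\alpha_\lambda\phi|\,\alpha_\mu-\beta_\mu\,|\alpha_\nu\phi\rangle=0. \tag{S1}$$

The $\alpha_\nu$ are $D-R$ independent real diagonal matrices, and no component of $\phi$ vanishes. Hence the vectors $\alpha_\nu\phi$ span a complex subspace of codimension $R$.

For real $x_\mu$, put $a=\sum x_\mu\alpha_\mu$ and $b=\sum x_\mu\beta_\mu$. By Eq. (S1), the compression of $a-b$ to that subspace vanishes, so $\operatorname{rank}(a-b)\le2R$. By (F1), we can choose $x$ with $\operatorname{rank}(H-a)\le R$. Since $b$ commutes with $K$, the operator $[H,K]=[H-b,K]$ has rank at most $6R$. ∎

### B. Uniqueness at all times

*Proof of Theorem 1.* If $K\in W$ and $[H,K]\ne0$, then Lemmas 1 and 4 and Eq. (3) give

$$\dim\Theta_{H,K}\le D-\tfrac16\,2^{L-k-\ell+1}\le D-n-N-2.$$

Write $E=(E_1,\dots,E_D)$ and let

$$\mathcal B=\{(E(H),z):\ H\in V\text{ cyclic},\ K\in W,\ [H,K]\ne0,\ z\in\Theta_{H,K}\}.$$

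By (F2), this set is semialgebraic of dimension at most $D-2$.

Let $\mathcal E$ be the set of $H\in V$ with simple spectrum such that $(E(H),e^{-iE(H)})\in\mathcal B$. By (F3), it is a countable union of connected analytic submanifolds. Let $M$ be one of them.

On $M$, the functions $E_j$ and $e^{-iE_j}$ generate a field of transcendence degree at most $D-2$, because their values lie in $\mathcal B$. By (F4), at most $D-3$ of the $E_j$ are rationally independent modulo constants. So the real vectors $q$ for which $q\cdot E$ is constant on $M$ form a space of dimension at least three. The constant vanishes on a subspace of dimension at least two, which contains a vector $q$ whose entries are not all equal.

For this vector, $q\cdot E=0$ on $M$, and therefore on all positive multiples of $M$. By Lemma 3, these multiples form a null set, and hence so do the negative multiples. Consequently, for almost every $H$, no nonzero multiple of $H$ lies in $\mathcal E$.

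Take such an $H$ that is also typical, and suppose $e^{-iK}\psi\propto e^{-itH}\psi$. If $[H,K]\ne0$, then $tH\in\mathcal E$, which is excluded. So $Q=K-tH$ commutes with $H$, and $e^{-iQ}\psi\propto\psi$. By (T2), $e^{-iQ}\propto I$, and by (T3), $Q=0$. ∎

## III. Tomography from few-body measurements

**Theorem 2.** *Let $V\subset\mathcal P_k$ be connected and assume Eq. (5). Fix a pure state $\psi$ and $t\ne0$. Say that a family of observables* identifies $V$ *if, for almost every $H\in V$, no other element of $V$ gives the same expectation values at time $t$. Then:*

*(a) $\mathcal P_{4k-1}$ identifies $V$.*

*(b) Almost every $(n+1)$-tuple of elements of $\mathcal P_{4k-1}$ identifies $V$.*

*(c) No family of $n$ observables identifies $V$.*

Rescaling $H$, we set $t=1$ and write $y_A(H)=\langle\psi|e^{iH}Ae^{-iH}|\psi\rangle$. Typicality refers to $W=V$. For typical $H$, we choose phases so that $\psi_j=\langle j|\psi\rangle>0$, and we identify $\theta\in\mathbb R^D$ with $\sum_j\theta_jP_j$. The use of tangent spaces to prove global uniqueness is inspired by tensor identifiability [14].

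### A. Stationary expectation values

**Lemma 5.** *Let $H$ be typical, let $C(\eta)$ be a smooth Hermitian family with $\eta\in\mathbb R^m$, and set*

$$f(\theta,\eta)=\langle\psi|e^{-i\theta}C(\eta)e^{i\theta}|\psi\rangle.$$

*Suppose a smooth map $\eta(\theta)$ satisfies $(\nabla_\theta f)(\theta,\eta(\theta))=0$ for all $\theta$ near $\theta_0$. Then $\operatorname{rank}\mathcal L^2C(\eta(\theta_0))\le12m$.*

*Proof.* Differentiating the hypothesis shows that the Hessian $\nabla^2_\theta f$ annihilates $\ker d\eta$. So it has rank at most $m$.

Write $e^{-i\theta}C(\eta(\theta))e^{i\theta}=C_1+iC_2$, where $C_1,C_2$ are real matrices in the basis $|j\rangle$. The off-diagonal entries of the Hessian are $2\psi_j\psi_{j'}(C_1)_{jj'}$. Rescaling rows and columns, we obtain a smooth matrix function

$$F(\theta)=C_1+\text{diagonal},\qquad\operatorname{rank}F(\theta)\le m.$$

Any directional derivative of $F$ is a limit of matrices of rank at most $2m$, so it has rank at most $2m$. Along $a\in\ker d\eta(\theta_0)$, this derivative is $[a,C_2]$ plus a diagonal matrix. By (F1), we can choose $a$ with $\operatorname{rank}(a-H)\le m$. Then $[H,C_2]$ plus a diagonal matrix has rank at most $4m$.

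Since $\mathcal L$ kills diagonal matrices, $\operatorname{rank}\mathcal L^2C_1\le4m$ and $\operatorname{rank}\mathcal L^2C_2\le8m$ at $\theta_0$. Finally, $\mathcal L$ commutes with conjugation by $e^{i\theta_0}$. ∎

### B. Conserved commutators

**Lemma 6.** *Let $H$ be typical, and let $\mathcal N\subset\mathcal P_{k+2}$ have codimension at most $6n$. If $Q$ is traceless and Hermitian, and $[Q,A]$ commutes with $H$ for all $A\in\mathcal N$, then $Q=0$.*

*Proof.* The hypothesis extends to $\mathcal N_{\mathbb C}$. Fix a qubit $i$ and $\sigma\in\{X_i,Z_i\}$, and write operators as $2\times2$ block matrices in the eigenbasis of $\sigma$. If $A=\begin{pmatrix}0&B\\0&0\end{pmatrix}$ lies in $\mathcal N_{\mathbb C}$, then

$$[Q,A]=\begin{pmatrix}-BQ_{10}&*\\0&Q_{10}B\end{pmatrix}.$$

This operator is diagonal in the basis $|j\rangle$, so it is normal. A normal block-triangular matrix is block diagonal, so $[Q,A]$ also commutes with $\sigma$. By (T2) it is a scalar, and since it is traceless it vanishes. In particular, $BQ_{10}=0$.

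Suppose the range of $Q_{10}$ contains a vector $u\ne0$. Relabel the basis of each remaining qubit so that $\langle0\cdots0|u\rangle\ne0$. For each set $\Omega$ of $k+1$ remaining qubits, let $B_\Omega$ be the product of $|1\rangle\langle0|$ over $\Omega$. The vectors $B_\Omega u$ are linearly independent, as their components of Hamming weight $k+1$ show.

By Eq. (5), there are more than $6n$ sets $\Omega$. So some nontrivial combination $B$ of the $B_\Omega$ gives $A\in\mathcal N_{\mathbb C}$. Then $Bu=0$, a contradiction.

Hence $Q_{10}=0$, and the Hermitian operator $Q$ commutes with $\sigma$. This holds for every $X_i$ and $Z_i$, so $Q$ is a scalar and therefore zero. ∎

### C. Tangent directions

**Lemma 7.** *For almost every $H\in V$ the following holds. Suppose $S,K\in V$ satisfy*

$$\frac{d}{d\epsilon}y_A(H+\epsilon S)\Big|_{\epsilon=0}=y_{i[K,A]}(H)\qquad\text{for all }A\in\mathcal P_{3k}. \tag{S2}$$

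*Then (i) $S-i[H,K]$ commutes with $H$, and (ii) if $K$ commutes with $H$, then $S=K$.*

*Proof.* Let $H$ be typical. Decompose $S=S_0+\mathcal LG$, where $S_0$ is diagonal and $G$ is Hermitian with zero diagonal. To first order, $H+\epsilon S=e^{-i\epsilon G}(H+\epsilon S_0)e^{i\epsilon G}$. Therefore

$$\frac{d}{d\epsilon}e^{-i(H+\epsilon S)}\psi\Big|_{\epsilon=0}=-i(G+S_0)e^{-iH}\psi+ie^{-iH}G\psi. \tag{S3}$$

Let $g$ be the complex diagonal matrix with $g\psi=G\psi$. For $\xi=(S,K)$, define

$$T=-i(G+S_0-g-K),\qquad C_\xi(A)=AT+T^\dagger A,$$

$$\Phi_\theta(\xi,A)=\langle\psi|e^{-i\theta}C_\xi(A)e^{i\theta}|\psi\rangle.$$

Then $\Phi_\theta$ is a real bilinear form on $(V\oplus V)\times\mathcal P_{3k}$, of rank at most $2n$. Equation (S2) says that $\xi$ lies in its left kernel at $\theta_0=-H$.

*Step 1: for almost every $H$, the rank of $\Phi_\theta$ is maximal at $\theta_0$.* Consider a typical ray $H=sH_1$ with $s>0$. Along it, $S_0$ is constant, while $G$ and $g$ are proportional to $1/s$. Each minor of $\Phi_\theta$ is thus a finite sum $\sum_qp_q(1/s)e^{iq\cdot\theta}$, with polynomials $p_q$ and integer vectors $q$ of sum zero.

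Choose a largest minor that is not identically zero in $(s,\theta)$. Setting $\theta=-sH_1$ produces distinct frequencies, by (T1). The result is a nonzero analytic function of $s$, so it has countably many zeros. The rank condition is measurable in $H$, and the claim follows in polar coordinates. From now on, fix such an $H$ and a solution $\xi$ of Eq. (S2).

*Step 2: a rank bound.* Let $\mathcal A_0$ be the right kernel of $\Phi_{\theta_0}$, and let $\mathcal A_1$ be a complement, so that $\dim\mathcal A_1\le2n$. Take $A\in\mathcal A_0$. The rank of $\Phi_\theta$ is constant near $\theta_0$. So $\xi$ and $A$ extend smoothly to left and right kernel vectors $\xi(\theta)$ and $A(\theta)\in A+\mathcal A_1$. Differentiating $\Phi_\theta(\xi(\theta),A(\theta))=0$ gives

$$(\nabla_\theta\Phi_\theta)(\xi(\theta),A(\theta))=0.$$

The pair $(\xi(\theta),A(\theta))$ ranges in an affine space of dimension at most $4n$. Lemma 5 therefore yields

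$$\operatorname{rank}\mathcal L^2C_\xi(A)\le48n\qquad(A\in\mathcal A_0). \tag{S4}$$

*Step 3: locality.* Put $Q=\mathcal L(S-\mathcal LK)\in\mathcal P_{3k-2}$, so that $\mathcal L^2T=-iQ$. Since $\mathcal L$ is a derivation that commutes with taking adjoints,

$$C_\xi(\mathcal L^2A)-2\mathcal LC_\xi(\mathcal LA)+\mathcal L^2C_\xi(A)=i[Q,A]. \tag{S5}$$

Let $\mathcal N$ consist of those $A\in\mathcal P_{k+2}$ for which $A$, $\mathcal LA$, and $\mathcal L^2A$ lie in $\mathcal A_0$. All three always lie in $\mathcal P_{3k}$, so $\mathcal N$ has codimension at most $6n$.

For $A\in\mathcal N$, apply $\mathcal L^2$ to Eq. (S5) and use Eq. (S4). This gives

$$\operatorname{rank}\mathcal L^2[Q,A]\le(1+2+4)\,48n=336n.$$

The Pauli strings of this operator act on at most $6k-3$ qubits, so it vanishes by Lemma 1 and Eq. (5). Since $\mathcal L$ is diagonalizable, $\mathcal L[Q,A]=0$. Lemma 6 now gives $Q=0$, which is (i).

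If also $\mathcal LK=0$, then $\mathcal LS=0$. Hence $G=g=0$ and $C_\xi(A)=i[S-K,A]$. Equation (S4) and Lemma 1 again show that this commutes with $H$ for $A\in\mathcal N$. Lemma 6 gives (ii). ∎

### D. Uniqueness from reduced density matrices

*Proof of Theorem 2(a).* Let $y(H)$ collect the $y_A(H)$ for $A\in\mathcal P_{4k-1}$. Lemma 7(ii) with $K=0$ shows that the differential $dy$ is injective almost everywhere.

Suppose (a) fails. By (F3), the set $\{(H,K):H\ne K,\ y(H)=y(K)\}$ is a countable union of analytic manifolds. By Sard's theorem, the projection of one of them to $H$ is a submersion somewhere. So there is an analytic map $H\mapsto K(H)\ne H$ on an open set, with $y(K(H))=y(H)$.

At a point where $dy$ is injective, the chain rule makes $dK$ invertible. We obtain an analytic diffeomorphism $K\mapsto H(K)$, defined on an open set $\mathcal U$, with

$$y(H(K))=y(K),\qquad H(K)\ne K. \tag{S6}$$

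After shrinking $\mathcal U$, each $H(K)$ has simple spectrum.

Let $S(K)=\frac{d}{ds}H(sK)|_{s=1}$. For $A\in\mathcal P_{3k}$ we have $i[K,A]\in\mathcal P_{4k-1}$, so Eq. (S6) gives

$$\frac{d}{ds}y_A(H(sK))\Big|_{s=1}=\frac{d}{ds}y_A(sK)\Big|_{s=1}=y_{i[K,A]}(K)=y_{i[K,A]}(H(K)).$$

This is Eq. (S2). By Lemma 7(i), $S(K)-i[H(K),K]$ commutes with $H(K)$ for almost every $K\in\mathcal U$, and by continuity for all of them.

*The two Hamiltonians commute.* Fix a typical $K\in\mathcal U$ and write $H_s=H(sK)$ for $s$ near 1. We have just shown that $\dot H_s+i[K,H_s]$ commutes with $H_s$. By first-order perturbation theory, $e^{isK}H_se^{-isK}$ then has constant eigenprojectors. So the eigenprojectors of $H_s$ are

$$e^{-i(s-1)K}P_j\,e^{i(s-1)K}, \tag{S7}$$

where the $P_j$ belong to $H_1$.

The ordered tuples of eigenprojectors of elements of $V$ with simple spectrum form a semialgebraic set of dimension at most $n$. Its real Zariski closure contains the tuple (S7) for $s$ near 1, and by analyticity for all real $s$. By (T1) and Kronecker's theorem, the unitaries $e^{-isK}$ are dense, up to phases, in the torus of unitaries commuting with $K$. The orbit of $(P_j)_j$ under this torus therefore has dimension at most $n$.

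The Lie algebra of the stabilizer thus has codimension at most $n$. By (F1), it supplies a Hermitian $b$ that commutes with $H_1$ and has $\operatorname{rank}(K-b)\le n$. Then $\operatorname{rank}[H_1,K]\le2n$, and Lemma 1 with Eq. (5) gives $[H_1,K]=0$.

*The two Hamiltonians are equal.* Lemma 7(ii) now gives $S(K)=K$ almost everywhere on $\mathcal U$, and hence everywhere. For typical $K$, integration yields $H(sK)=sK+Q$, where $Q=H(K)-K\in V$ commutes with $K$. In the eigenbasis of $K$, the $Z_1$ component of Eq. (S6) becomes

$$\sum_{j\ne j'}\psi_j\psi_{j'}\langle j|Z_1|j'\rangle\,e^{is(E_j-E_{j'})}\big(e^{i(Q_{jj}-Q_{j'j'})}-1\big)=0$$

for all $s$ near 1. The frequencies are distinct by (T1), and the prefactors are nonzero by (T2). So $e^{-iQ}\propto I$, and (T3) gives $Q=0$. This contradicts Eq. (S6). ∎

### E. Minimal number of observables

*Proof of Theorem 2(b).* We use a standard dimension count (compare Ref. [15]). Let $d=\dim\mathcal P_{4k-1}$, and fix an $H$ for which (a) gives uniqueness. For each $K\ne H$, the equation $y_A(K)=y_A(H)$ defines a hyperplane of observables $A$.

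The tuples $(K,A_1,\dots,A_{n+1})$ with $K\ne H$ and every $A_a$ in that hyperplane form a manifold of dimension

$$n+(n+1)(d-1)<(n+1)d.$$

Its projection to the observables is a null set. The set of failing tuples $(H,A_1,\dots,A_{n+1})$ is $\sigma$-compact, hence measurable, so Fubini's theorem gives (b). ∎

*Proof of Theorem 2(c).* Let $y:V\to\mathbb R^n$ now collect the $n$ expectation values. If $\det dy$ vanishes identically, the constant rank theorem gives fibers of positive dimension on an open set, and identification fails.

Otherwise $\det dy\ne0$ almost everywhere. By Eq. (S3), along a typical ray we have

$$s^{n-1}\det dy(sH_1)=\sum_{p=-1}^{n-1}s^pu_p(s),$$

where each $u_p$ is a finite sum of exponentials $e^{i\omega s}$ with real $\omega$. On almost every ray, some $u_p$ is nonzero. Take the largest such $p$.

The function $u_p$ is bounded and has positive mean square, so $\int_\tau^{2\tau}|u_p|\,ds\ge c\tau$ for some $c>0$ and all large $\tau$. The lower terms contribute only $O(\tau^p)$. Hence the integral of $s^{n-1}|\det dy|$ over $[\tau,2\tau]$ is at least $c'\tau^{p+1}\ge c'$, with $c'>0$. Summing over dyadic intervals and integrating over rays gives

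$$\int_V|\det dy|=\infty.$$

If $y$ were injective outside a null set, the change of variables formula would bound this integral by the volume of $y(V)$. That volume is finite, because expectation values are bounded. This contradiction proves (c). ∎

## IV. Models with symmetry

**Theorem 3.** *Let $V\subset\mathcal P_k$ be any ansatz satisfying Eq. (6), and let $H\in V$. For all real $t$ outside a discrete set, almost every $\psi$ has the following property. Every $K\in V$ with $e^{-iK}\psi\propto e^{-itH}\psi$ commutes with $H$.*

*Proof.* Put $U=e^{-itH}$. By (F3), the pairs $(K,\lambda)\in V\times U(1)$ for which $e^{-iK}-\lambda U$ has rank $r$ form countably many manifolds. Over each, the kernels form a vector bundle of real dimension at most $n+1+2(D-r)$. If $2r>n+1$, these kernels cover a null subset of $\mathbb C^D$.

So for almost every $\psi$, the equation $e^{-iK}\psi=\lambda U\psi$ forces $2r\le n+1$. Since $K$ commutes with $e^{-iK}$, it follows that

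$$\operatorname{rank}[K,U]\le n+1. \tag{S8}$$

Let $V'$ be a complement in $V$ of the elements commuting with $H$. For $K\in V'_{\mathbb C}$, set

$$\Psi_t(K)=t^{-1}\big(e^{itH}Ke^{-itH}-K\big),\qquad\Psi_0(K)=i[H,K].$$

The minors of size $n+2$ of $\Psi_t(K)$ are homogeneous polynomials in $K$, with coefficients entire in $t$. As in Ref. [2], we use the main theorem of elimination theory [16]: homogeneous polynomials have a common nonzero complex root exactly when certain polynomials in their coefficients all vanish.

At $t=0$ there is no such root, by Lemma 1 and Eq. (6). So one of these polynomials is a nonzero entire function of $t$, and its zeros are discrete. At every other $t\ne0$, Eq. (S8) forces the component of $K$ in $V'$ to vanish. ∎
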